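# Truthful and Exactly Budget-Balanced Cooperative Data Exchange over an Excludable Channel with Equal Transmission Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies cooperative data exchange among selfish users who have private information. Each user holds part of a file and has a private value for learning all of it. Broadcasting has the same cost for all users. Unserved users can be excluded from the broadcasts, and they transmit when reimbursed at cost. We prove that, for divisible packets and for every finite memoryless source, the minimum sum-rate needed to serve a set of users can be split exactly among them so that no share rises when more users are served. When the side information is public, this gives a group-strategyproof mechanism that uses the minimum sum-rate, balances the budget exactly, and is stable against every group of served users. For indivisible packets, we give a weakly group-strategyproof, exactly budget-balanced mechanism for users who can also hide packets but cannot claim packets they lack. In this mechanism, and in the deviations against which it is stable, outsiders send only uncoded packets. Both mechanisms run in polynomial time on packet instances. With $n$ users, both have social cost at most $2H_n$ times the optimum, which is best possible up to a constant factor.

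## I. Introduction

In the cooperative data exchange (CDE) problem [2], each of $n$ users holds some packets of a file, and the users broadcast coded packets until they know the whole file. The same problem for correlated sources is called communication for omniscience [3]. Heidarzadeh, Tyagi, Shakkottai, and Sprintson [1] showed that payments can stabilize an exchange of minimum sum-rate among selfish users. Their mechanism knows every user's packets, and every user is known to value each packet at the cost of one transmission.

In this work, we ask whether optimal coding, a balanced budget, and stability can be kept when users can lie. With private values, the mechanism must choose a set $T$ of users to serve, and the remaining users become helpers. The cost to be shared is then $C(T)$, the minimum sum-rate with helpers [3], [4]. Throughout, transmission costs are public and equal unless stated otherwise, unserved users can be excluded, and helpers transmit at cost.

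The main result (Theorem 1) concerns divisible packets and general sources. It states that $C(T)$ can always be divided exactly among the users in $T$ so that no share increases as $T$ grows. Such shares are called *cross-monotonic*. Since $C$ is not submodular, the classical constructions do not apply. We instead write $C$ as an integral over the levels of a clustering of all users. A level with $\kappa$ clusters costs either $\kappa-1$ or $\kappa$. Its cost can rise only when the newcomer shares no cluster with a user already served, and that newcomer can be charged for the rise.

When the side information is public, these shares give a group-strategyproof mechanism with minimum sum-rate, exact budget balance, and stability among the served users (Theorem 2). A second, weakly group-strategyproof mechanism handles indivisible packets and users who also hide packets, at the price of using helpers only for uncoded transmissions (Theorem 3). For the values assumed in [1], it returns an optimal solution in the sense of [1] without knowing the packet sets in advance. Finally, Theorem 1 needs both equal costs and divisibility: if costs range over $[1,\beta]$, cross-monotonic shares can guarantee exactly a $1/\beta$ fraction of the cost (Theorem 4). We leave open whether a single mechanism can have the guarantees of Theorem 2 and also resist the hiding of packets.

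### A. Related Work

Ding et al. [5], [6] study a coalitional game that divides the transmission rates among the users, with public information and with everyone served. Hsu, Hou, and Sprintson [7] elicit values and side information in index coding by VCG-based payments. Their objective is welfare rather than budget balance.

Cross-monotonic shares were introduced by Sprumont [8]. Moulin and Shenker [9] turn them into group-strategyproof mechanisms, and Roughgarden and Sundararajan [10] bound the resulting social cost. Our deduction of Theorem 2 from Theorem 1 follows these works. Exact cross-monotonic shares exist for submodular costs and for spanning trees [11], from which we borrow the device of splitting a unit charge within each cluster. They need not exist for Steiner trees [12], set cover [13], or network-coded multicast in general networks [14]. Theorem 1 shows that multicast of correlated sources over an equal-cost broadcast channel escapes these impossibility results.

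Our second mechanism is an egalitarian mechanism in the sense of Bleischwitz, Monien, and Schoppmann [15], who obtained weak group-strategyproofness, exact budget balance, and the factor $2H_n$ for public subadditive costs. What we add is resistance to hidden packets, stability, and polynomial running time for CDE.

The clustering that we use is the info-clustering of Chan et al. [16]; see also [17]. Lemma 1 is known in substance from that theory, and Lemma 2 is a form of the successive omniscience principle of [18]. We prove both in the form needed here.

## II. Problem Setup

Let $N\triangleq\{1,\dots,n\}$ be the set of users and $X$ a set of $k$ packets. User $i$ holds $X_i\subseteq X$, and $\bigcup_i X_i=X$. Let $h(S)\triangleq|\bigcup_{i\in S}X_i|$. For a finite memoryless source, let $h(S)$ instead be the joint entropy of the observations of $S$, and let $k\triangleq h(N)$. In both cases $h$ is nondecreasing and submodular.

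We write $h(i)$ for $h(\{i\})$, and let $d_i\triangleq k-h(i)$ be the amount that user $i$ lacks. For a vector $r$, let $r_S\triangleq\sum_{i\in S}r_i$. Let $z^+\triangleq\max(z,0)$ and $H_t\triangleq 1+\frac12+\dots+\frac1t$.

In the *divisible model*, packets may be split, or the source is encoded in long blocks. A rate vector $r\in\mathbb R_+^N$ *serves* $T\subseteq N$ if

$$r_{N\setminus A}\ge k-h(A)\quad\text{for all }A\subseteq N\text{ with }A\cap T\ne\emptyset. \tag{1}$$

These are exactly the rates at which every user in $T$ can achieve omniscience, and no interaction is needed [3], [4]. Let $C(T)$ be the minimum of $r_N$ subject to (1), and let $K(T)\triangleq k-C(T)$. Note that $C$ is nondecreasing, $C(\emptyset)=0$, and $C(\{i\})=d_i$.

The multivariate mutual information of a set $S$ with $|S|\ge2$ is

$$I(S)\triangleq\min_{P}\frac{\sum_{A\in P}h(A)-h(S)}{|P|-1}, \tag{2}$$

where $P$ ranges over the partitions of $S$ into at least two parts. We set $I(\{i\})\triangleq h(i)$. Note that $0\le I(S)\le h(i)$ for all $i\in S$. The minimum sum-rate at which the users in $S$, without help, can learn what they jointly know is $h(S)-I(S)$ [19], [20]. In other words, for every $0\le\gamma\le I(S)$ there is $\rho\in\mathbb R_+^S$ with

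$$\rho_S=h(S)-\gamma,\qquad \rho_A\le h(A)-\gamma\quad\text{for all }\emptyset\ne A\subseteq S. \tag{3}$$

In particular, $K(N)=I(N)$, and so $0\le K(T)\le\min_{i\in T}h(i)$ for nonempty $T$.

In the *indivisible model*, users send whole coded packets over a sufficiently large field. The corresponding minimum is then $h(S)-\lfloor I(S)\rfloor$, and optimal rates can be found in polynomial time [20], [21]. If outsiders also send the remaining $k-h(S)$ packets uncoded, then $S$ achieves omniscience with

$$c(S)\triangleq k-\lfloor I(S)\rfloor$$

transmissions. We set $c(\emptyset)\triangleq0$. When $h(S)=k$, the number $c(S)$ is the minimum sum-rate of the coalition $S$ in [1].

A *mechanism* is run by a broker. It collects a bid $b_i\ge0$ from each user. It then chooses a set $T$, a rate vector $r$ serving $T$, and charges $p_i\ge0$, with $p_i=0$ for $i\notin T$. Every user is reimbursed for its transmissions at their cost, which is one per unit of rate. Users outside $T$ transmit as instructed, but they are denied access to the broadcasts, for example by encryption.

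**Definition 1 (Utility).** User $i$ has a private value $v_i\ge0$ for being served. Its utility is $v_i-p_i$ if $i\in T$, and $0$ otherwise.

The values assumed in [1] are $v_i=d_i$.

**Definition 2 (Rationality and Budget Balance).** A mechanism is *rational* if $p_i\le b_i$ for all $i$, and *budget-balanced* if $p_T=r_N$.

**Definition 3 (Stability).** For $f\in\{C,c\}$, a mechanism is *$f$-stable* if $p_S\le f(S)$ for all $S\subseteq T$.

Thus no group of served users can obtain the file more cheaply by leaving, even if it hires the other users at cost to send coded packets ($f=C$) or the missing uncoded packets ($f=c$). When $T=N$, summing utilities over a minor coalition shows that either condition implies stability in the sense of [1].

**Definition 4 (Truthfulness).** Consider a group of users who jointly misreport while all other reports are held fixed. A mechanism is *group-strategyproof* if such a deviation never benefits one member without harming another. It is *weakly group-strategyproof* if such a deviation never strictly benefits every member.

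Either property makes truthful reporting a dominant strategy.

**Definition 5 (Social Cost).** The *social cost* of an outcome is $r_N+v_{N\setminus T}$. Its minimum is $\mathrm{OPT}\triangleq\min_{T\subseteq N}\big(C(T)+v_{N\setminus T}\big)$.

Statements about social cost refer to truthful reports.

## III. Proposed Algorithms

### A. Algorithm 1

In this section, the model is divisible and $h$ is public.

For $\gamma\ge0$, a *$\gamma$-cluster* is an inclusion-maximal nonempty set $B\subseteq N$ with $I(B)\ge\gamma$. Let $\kappa_\gamma$ be the number of $\gamma$-clusters. By Lemma 1 below, they partition $N_\gamma\triangleq\{i:h(i)\ge\gamma\}$. Note that the clusters are formed from all users, so they do not depend on who is served.

Let $\bar h\triangleq\max_i h(i)$. For nonempty $T$ and $0\le\gamma\le\bar h$, define the following quantities.

- $m_\gamma(T)$ is the number of $\gamma$-clusters that meet $T$.
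- $e_\gamma(T)$ is $1$ if $T\subseteq N_\gamma$ and $K(T)<\gamma$, and is $0$ otherwise.
- $\sigma_\gamma(T)\triangleq\kappa_\gamma-1+e_\gamma(T)-m_\gamma(T)$. This is an integer, and it is at least $-1$.
- $a_\gamma(T)$ is $1$ if $\sigma_\gamma(T)\ge0$, and is $1-1/\kappa_\gamma$ otherwise.

At level $\gamma$, the served users in each cluster split a charge $a_\gamma(T)$. The served users outside all clusters split a unit charge. All served users split the remainder $\sigma_\gamma(T)^+$. That is, for $i\in T$,

$$\xi_i^\gamma(T)\triangleq\frac{\sigma_\gamma(T)^+}{|T|}+\begin{cases}a_\gamma(T)/|T\cap B|&\text{if $i$ is in the $\gamma$-cluster }B,\\ 1/|T\setminus N_\gamma|&\text{if }i\notin N_\gamma.\end{cases} \tag{4}$$

The share of user $i$ is $\xi_i(T)\triangleq\int_0^{\bar h}\xi_i^\gamma(T)\,d\gamma$.

**Theorem 1.** *For every instance of the divisible model, the shares $\xi_i(T)$ are nonnegative and have the following properties.*

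*(a) $\sum_{i\in T}\xi_i(T)=C(T)$.*

*(b) $\xi_i(T')\le\xi_i(T)$ whenever $i\in T\subseteq T'$.*

*(c) For every ordering $i_1,\dots,i_t$ of $T$, we have $\sum_{j=1}^t\xi_{i_j}(\{i_1,\dots,i_j\})\le2H_t\,C(T)$.*

*If $h$ is rational and given by an oracle, the shares of any $T$ can be computed in polynomial time.*

For example, take three packets and three users, where user $i$ lacks only packet $i$. Sets of one, two, and three users cost $1$, $1$, and $3/2$, so $C$ is not submodular. There are three clusters for $3/2<\gamma\le2$ and one for $\gamma\le3/2$. The shares in sets of these sizes are $1$, $1/2$, and $1/2$.

> **Algorithm 1** (input: $h$ and the bids $b$)
>
> 1. $T\leftarrow N$.
> 2. While some $i\in T$ has $b_i<\xi_i(T)$, remove one such user from $T$.
> 3. Serve $T$ with sum-rate $C(T)$, and set $p_i\leftarrow\xi_i(T)$ for $i\in T$.

**Theorem 2.** *In the divisible model with public $h$, Algorithm 1 is rational, budget-balanced, $C$-stable, and group-strategyproof. It serves its output set with the minimum sum-rate, and its social cost is at most $2H_n\,\mathrm{OPT}$. Every user with $b_i\ge d_i$ is served.*

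### B. Algorithm 2

In this section, the model is indivisible and only the index set of $X$ is public. User $i$ reports a bid $b_i$ and the index set of some $Y_i\subseteq X_i$. Thus a user may hide packets, but it cannot claim a packet that it lacks. The algorithm evaluates $c$ on the reported sets, using the public value of $k$.

The algorithm maintains the set $U$ of users not yet rejected and the set $T\subseteq U$ of users already accepted. The users in $U\setminus T$ are *undecided*.

> **Algorithm 2** (input: the reports $(Y_i,b_i)_{i\in N}$)
>
> 1. If $\bigcup_iY_i\ne X$, serve nobody and stop.
> 2. $U\leftarrow N$, $T\leftarrow\emptyset$.
> 3. While $T\ne U$, perform the following round.
>    - Choose $S$ with $T\subsetneq S\subseteq U$ to minimize the price $\pi\triangleq\dfrac{c(S)-c(T)}{|S\setminus T|}$. Break ties by largest $|S|$, and then lexicographically.
>    - Let $j$ be the undecided user with the lowest bid, breaking ties by index.
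>    - If $b_j<\pi$, remove $j$ from $U$. Otherwise, set $p_i\leftarrow\pi$ for $i\in S\setminus T$, and set $T\leftarrow S$.
> 4. Serve $T$ with $c(T)$ transmissions.

**Theorem 3.** *In the indivisible model, Algorithm 2 is weakly group-strategyproof against misreporting values and hiding packets simultaneously. It is rational, budget-balanced, and $c$-stable for the reported sets, it runs in polynomial time, and its social cost is at most $2H_n\,\mathrm{OPT}$. If reports are truthful and $v_i\ge d_i$ for all $i$, then all users are served with the minimum number of transmissions, and $p_i\le d_i$ for all $i$.*

### C. Limits of the Algorithms

If there is one packet and one user holds it, the problem is that of an excludable public good. Every strategyproof, rational, budget-balanced mechanism then has worst-case social cost $\Omega(\log n)\,\mathrm{OPT}$ [22]. Hence Theorems 2 and 3 are optimal in this respect up to a constant factor. The next result shows that the hypotheses and the constant of Theorem 1 are needed.

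**Theorem 4.**

*(a) Suppose that user $i$ has a public transmission cost $w_i\in[1,\beta]$, and let $C_w(T)$ be the minimum of $\sum_iw_ir_i$ subject to (1). There are always nonnegative cross-monotonic shares whose sum lies between $C_w(T)/\beta$ and $C_w(T)$ for every $T$. The fraction $1/\beta$ cannot be increased, even for packet instances.*

*(b) Properties (a) and (b) of Theorem 1 can be incompatible if $C(T)$ is replaced by the minimum of $r_N$ over integer vectors satisfying (1).*

*(c) For every $\varepsilon>0$, there are packet instances with arbitrarily large $n$ on which Algorithm 1, run with any shares having properties (a) and (b) of Theorem 1, has social cost at least $(2-\varepsilon)H_n\,\mathrm{OPT}>0$ for some values.*

## IV. Proofs of Theorems

### A. Proof of Theorem 1

**Lemma 1.** *The $\gamma$-clusters partition $N_\gamma$, and $\int_0^{\bar h}\kappa_\gamma\,d\gamma=k$.*

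*Proof:* Let $F(\gamma)$ be the minimum of $\sum_{A\in P}(h(A)-\gamma)$ over all partitions $P$ of $N$. Fix a minimizer $P$ with the fewest parts. No part can be profitably subdivided, so $I(A)\ge\gamma$ for every $A\in P$ with $|A|\ge2$.

Suppose that a set $B$ with $I(B)\ge\gamma$ meets exactly the parts $A_1,\dots,A_t$, where $t\ge2$. By submodularity,

$$h\Big(\bigcup_sA_s\Big)-h(B)\le\sum_s\big(h(A_s\cup B)-h(B)\big)\le\sum_s\big(h(A_s)-h(A_s\cap B)\big).$$

Hence

$$\sum_sh(A_s)-h\Big(\bigcup_sA_s\Big)\ge\sum_sh(A_s\cap B)-h(B)\ge(t-1)\gamma .$$

Merging these parts gives a minimizer with fewer parts, which is a contradiction. So every set $B$ with $I(B)\ge\gamma$ lies within one part. It follows that $P$ consists of the $\gamma$-clusters and the singletons $\{i\}$ with $h(i)<\gamma$. This proves the first claim.

Let $\Phi(\gamma)$ be the sum of $h(B)-\gamma$ over the $\gamma$-clusters $B$. By the above,

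$$\Phi(\gamma)=F(\gamma)+\sum_i(\gamma-h(i))^+,$$

so $\Phi$ is continuous. The clusters change only at the finitely many values of $I$, and between these values $\Phi$ has slope $-\kappa_\gamma$. Since $N$ is the only $0$-cluster, $\Phi(0)=k$. Since there are no clusters for $\gamma>\bar h$, continuity gives $\Phi(\bar h)=0$. The second claim follows. ∎

**Lemma 2.** *If $B\cap T\ne\emptyset$, then $K(T\cup B)\ge\min\{K(T),I(B)\}$.*

*Proof:* Let $\gamma$ denote the minimum. Choose $r$ serving $T$ with $r_N=k-\gamma$, increasing an optimal vector if necessary. For vectors with this sum, (1) is equivalent to

$$r_A\le h(A)-\gamma\quad\text{for all }A\text{ meeting }T. \tag{5}$$

Let $E\triangleq N\setminus B$, and let $f(D)\triangleq k-h(N\setminus D)$ for $D\subseteq E$. The function $f$ is nonnegative and supermodular. Since $N\setminus D$ contains $B$, it meets $T$, and (1) gives $r_D\ge f(D)$.

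Lower the coordinates of $r$ in $E$ one at a time, each as far as these inequalities allow. Call the result $s$. Then $0\le s_j\le r_j$ for $j\in E$, and each $j\in E$ lies in a set $D$ with $s_D=f(D)$. By supermodularity, such tight sets are closed under union. Thus $s_E=f(E)=k-h(B)$.

Let $\rho$ satisfy (3) for the set $B$. Let $r'$ agree with $\rho$ on $B$ and with $s$ on $E$, so that $r'_N=k-\gamma$. Take any $A$ meeting $T\cup B$. If $A\cap B=\emptyset$, then $r'_A\le r_A\le h(A)-\gamma$ by (5). Otherwise,

$$\begin{aligned}r'_A&=\rho_{A\cap B}+s_E-s_{E\setminus A}\\&\le h(A\cap B)-\gamma+\big(k-h(B)\big)-\big(k-h(A\cup B)\big)\\&\le h(A)-\gamma,\end{aligned}$$

by submodularity. Hence $r'$ serves $T\cup B$ with sum-rate $k-\gamma$. ∎

Define the cost of level $\gamma$ by

$$\lambda_\gamma(T)\triangleq\kappa_\gamma-1+\mathbb 1[K(T)<\gamma].$$

**Lemma 3.** *For nonempty $T$, we have $\int_0^{\bar h}\lambda_\gamma(T)\,d\gamma=C(T)$ and $\sum_{i\in T}\xi_i^\gamma(T)=\lambda_\gamma(T)$.*

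*Proof:* Since $0\le K(T)\le\bar h$, Lemma 1 shows that the integral equals

$$k-\bar h+\big(\bar h-K(T)\big)=C(T).$$

Let $\iota\triangleq\mathbb 1[T\not\subseteq N_\gamma]$. Since $K(T)\le\min_{i\in T}h(i)$, we have $\mathbb 1[K(T)<\gamma]=e_\gamma(T)+\iota$. By (4), the level shares sum to

$$\sigma_\gamma(T)^++a_\gamma(T)m_\gamma(T)+\iota .$$

If $\sigma_\gamma(T)\ge0$, this is $\kappa_\gamma-1+e_\gamma(T)+\iota$. Otherwise, $m_\gamma(T)=\kappa_\gamma$ and $e_\gamma(T)=0$, and the sum is $\kappa_\gamma-1+\iota$. In both cases it equals $\lambda_\gamma(T)$. ∎

**Lemma 4.** *If $\emptyset\ne T\subseteq T'$, then $\sigma_\gamma(T')\le\sigma_\gamma(T)$, $a_\gamma(T')\le a_\gamma(T)$, and $\xi_i^\gamma(T')\le\xi_i^\gamma(T)$ for all $i\in T$.*

*Proof:* The first inequality can fail only if $m_\gamma(T')=m_\gamma(T)$, $e_\gamma(T')=1$, and $e_\gamma(T)=0$. Suppose that this happens. Then $T\subseteq T'\subseteq N_\gamma$ and $K(T')<\gamma\le K(T)$.

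Let $W$ be the union of the $\gamma$-clusters that meet $T$. Applying Lemma 2 once for each of these clusters gives $K(W)\ge\gamma$. The set $T'$ lies in $N_\gamma$ and meets the same clusters as $T$, so $T'\subseteq W$. Thus $K(T')\ge\gamma$, which is a contradiction.

The second inequality follows from the first. For the third, note that when $T$ is replaced by $T'$ in (4), no numerator increases and no denominator decreases. ∎

**Lemma 5.** *Let $T_j\triangleq\{i_1,\dots,i_j\}$ and $T=T_t$. Then $\sum_{j=1}^t\xi^\gamma_{i_j}(T_j)\le2H_t\,\lambda_\gamma(T)$.*

*Proof:* By Lemma 4, the first terms of (4) contribute at most $\sigma_\gamma(T_1)^+H_t$. The second terms contribute at most $a_\gamma(T_1)H_t$ for each cluster, and at most $H_t$ for the users outside $N_\gamma$. Hence the sum is at most $H_t\Lambda$, where

$$\Lambda\triangleq\sigma_\gamma(T_1)^++a_\gamma(T_1)\kappa_\gamma+\mathbb 1[T\not\subseteq N_\gamma].$$

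Since $K(T_1)=h(i_1)$, we have $e_\gamma(T_1)=0$. We consider two cases: (i) $K(T)<\gamma$, and (ii) $K(T)\ge\gamma$.

In case (i), $\Lambda\le(\kappa_\gamma-1)+\kappa_\gamma+1=2\lambda_\gamma(T)$.

In case (ii), $T\subseteq N_\gamma$ and $\sigma_\gamma(T_1)=\kappa_\gamma-2$. If $\kappa_\gamma\ge2$, then $\Lambda=2\kappa_\gamma-2=2\lambda_\gamma(T)$. If $\kappa_\gamma=1$, then $a_\gamma(T_1)=0$ and $\Lambda=0$. ∎

Integrating Lemmas 3, 4, and 5 over $\gamma$ gives (a), (b), and (c), respectively.

It remains to compute the shares. The constraints (1) can be separated by $|T|$ submodular minimizations, so the ellipsoid method computes $K(T)$ in polynomial time [23]. The clusters of all levels form a laminar family, so there are fewer than $2n$ of them. They and their values of $I$ can be computed in polynomial time [16]. The integrand (4) is piecewise constant, with breakpoints among these values, the numbers $h(i)$, and $K(T)$. This completes the proof of Theorem 1.

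### B. Proof of Theorem 2

Rationality and the minimum sum-rate hold by construction, and budget balance is Theorem 1(a). For $S\subseteq T$, Theorem 1 gives

$$p_S\le\sum_{i\in S}\xi_i(S)=C(S),$$

which is $C$-stability. Every share of user $i$ is at most $\xi_i(\{i\})=d_i$, so a user with $b_i\ge d_i$ is never removed.

**Lemma 6.** *Algorithm 1 is group-strategyproof.*

*Proof:* Call $S$ *affordable* if $b_i\ge\xi_i(S)$ for all $i\in S$. By cross-monotonicity, no member of an affordable set can be the first of that set to be removed. So the output is affordable and contains every affordable set.

Let $T$ be the output when a group bids truthfully, and let $T'$ be the output after a deviation that harms none of its members. Each member still has nonnegative utility, so $T'$ is affordable under the original bids. Thus $T'\subseteq T$. Every user in $T'$ pays at least as much as before, and every other user has utility zero. Hence nobody gains. ∎

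**Lemma 7.** *The social cost of Algorithm 1 is at most $2H_n\,\mathrm{OPT}$.*

*Proof:* By budget balance, the social cost is $z_N$, where $z_i\triangleq p_i$ for served users and $z_i\triangleq v_i$ for the others. Note that $z_i\le v_i$ for all $i$.

Let $T^\star$ attain $\mathrm{OPT}$. List its served members first, and then its other members in reverse order of removal. Let $i_j$ be the $j$th user in the list and $T_j$ the set of the first $j$. When $i_j$ is charged or removed, the current set contains $T_j$. Hence $z_{i_j}\le\xi_{i_j}(T_j)$. By Theorem 1(c),

$$z_N\le2H_n\,C(T^\star)+v_{N\setminus T^\star}\le2H_n\,\mathrm{OPT}.\qquad∎$$

### C. Proof of Theorem 3

**Lemma 8.** *The function $c$ has the following properties.*

*(a) If $S\cap S'\ne\emptyset$, then $c(S\cup S')\le\max\{c(S),c(S')\}$.*

*(b) If $S\cap S'=\emptyset$, then $c(S\cup S')\le c(S)+c(S')$.*

*(c) $c(\{i\})=d_i$, and $c(S)\le2\max_{i\in S}d_i$ for nonempty $S$.*

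*(d) $c(S)$ depends only on $k$ and the packet sets of the users in $S$. It does not decrease when these sets shrink.*

*Proof:* For (a), apply Lemma 1 to the user set $S\cup S'$ with $\gamma=\min\{I(S),I(S')\}$. The clusters containing $S$ and $S'$ intersect, so they coincide. Thus $I(S\cup S')\ge\gamma$.

For (b), assume that both sets are nonempty. Let each set first exchange what it knows internally. This takes $c(S)+c(S')-2k+h(S)+h(S')$ transmissions. Next, let each set send the packets that it holds and the other set lacks. This takes $2h(S\cup S')-h(S)-h(S')$ transmissions. Adding the $k-h(S\cup S')$ packets sent by outsiders gives

$$c(S\cup S')\le c(S)+c(S')-k+h(S\cup S')\le c(S)+c(S').$$

The first claim in (c) is immediate. For $|S|\ge2$, let $P$ attain (2). Then

$$k-I(S)\le\frac{\sum_{A\in P}(k-h(A))}{|P|-1}\le2\max_{i\in S}d_i .$$

The right side is an integer, so the bound also holds for $c(S)=\lceil k-I(S)\rceil$.

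For (d), the numerator in (2) equals $\sum_{x\in X}(t_x-1)^+$, where $t_x$ is the number of parts of $P$ that hold packet $x$. Shrinking the packet sets cannot increase any $t_x$. The claim for singletons is immediate. ∎

**Lemma 9.** *The prices in Algorithm 2 are nonnegative and nondecreasing, and they are positive once $T\neq\emptyset$. In every round, $\pi\le c(W)/|W|$ for every nonempty set $W$ of undecided users. The algorithm is rational and budget-balanced, and it runs in polynomial time.*

*Proof:* The first price is nonnegative. A rejection shrinks the family over which the price is minimized, so it cannot lower the price. Suppose that $S$ is accepted at price $\pi$. Since $S$ is a largest minimizer, every $S'$ with $S\subsetneq S'\subseteq U$ satisfies $c(S')-c(T)>\pi|S'\setminus T|$. Hence $c(S')-c(S)>\pi|S'\setminus S|$, and the next price is strictly larger.

The bound on $\pi$ follows from Lemma 8(b), applied to the candidate $T\cup W$. Rationality holds by construction. The charges telescope, so $p_T=c(T)$ after every round.

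Each round decides at least one user, so there are at most $n$ rounds. Let $S$ be a largest minimizer. If $S\subsetneq S'\subseteq U$ and $I(S')\ge\lfloor I(S)\rfloor$, then $c(S')\le c(S)$. Since $\pi\ge0$, the set $S'$ would be a larger minimizer. So $S$ is a $\lfloor I(S)\rfloor$-cluster of the user set $U$. It therefore suffices to compute and examine the fewer than $2n$ clusters of $U$. ∎

**Lemma 10.** *Algorithm 2 is $c$-stable.*

*Proof:* Let $W$ be a nonempty set of served users. Consider the round in which its last members are accepted. Let $\pi$ be the price in that round, and let $T$ be the set accepted before it. By the choice of $\pi$,

$$p_{T\cup W}=c(T)+\pi|W\setminus T|\le c(T\cup W).$$

If $W\cap T=\emptyset$, then Lemma 8(b) gives $p_W\le c(W)$. Otherwise $\pi>0$, and so $c(T\cup W)>c(T)$. Lemma 8(a) then gives $c(T\cup W)\le c(W)$, and hence $p_W\le p_{T\cup W}\le c(W)$. ∎

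**Lemma 11.** *Algorithm 2 is weakly group-strategyproof.*

*Proof:* Suppose that every member of a nonempty group $Q$ strictly gains by a joint deviation. Compare the run in which $Q$ is truthful with the deviating run, and mark the quantities of the latter with primes.

Truthful utilities are nonnegative, so every $i\in Q$ is served in the deviating run, with $p'_i<v_i$ and $p'_i\le b'_i$. In particular, the deviating reports cover $X$, and so do the truthful ones. By Lemma 8(d), $c'\ge c$, with equality on sets disjoint from $Q$.

We show by induction that, after any number of rounds, the two runs have the same state $(U,T)$ and that $Q\subseteq U\setminus T$. This contradicts termination.

The claim holds initially. Suppose that it holds at the start of a round. Then $c'(T)=c(T)$, so $\pi'\ge\pi$. By Lemma 9, $p'_i\ge\pi'\ge\pi$ for all $i\in Q$. Thus the members of $Q$ bid at least $\pi$ in both runs. There are two cases.

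If some undecided user bids less than $\pi$, then the lowest bidder is outside $Q$ and is the same in both runs. Both runs reject that user.

Otherwise, the truthful run accepts its set $S$ at price $\pi$. A user $i\in S\cap Q$ would obtain $v_i-\pi\ge v_i-p'_i$ and would not gain from the deviation. So $S\cap Q=\emptyset$, which gives $c'(S)=c(S)$ and $\pi'=\pi$. The minimizers in the deviating run include $S$, and all of them are minimizers in the truthful run. The tie-breaking rule therefore selects $S$ in both runs, and both accept it. This completes the induction. ∎

**Lemma 12.** *Under truthful reports, the social cost of Algorithm 2 is at most $2H_n\,\mathrm{OPT}$, and every user with $v_i\ge d_i$ is served.*

*Proof:* Define $z$ and $T^\star$ as in the proof of Lemma 7. List $T^\star$ in reverse order of decision. At the start of the round in which its $j$th user $i_j$ is decided, the set $W$ of its first $j$ users is undecided. By Lemmas 9 and 8(c),

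$$z_{i_j}\le\pi\le\frac{c(W)}{j}\le\frac{2\max_{i\in T^\star}d_i}{j}\le\frac{2C(T^\star)}{j}.$$

Summing gives $z_N\le2H_n\,C(T^\star)+v_{N\setminus T^\star}\le 2H_n\,\mathrm{OPT}$. By Lemma 9, $\pi\le d_i$ as long as user $i$ is undecided, so a user with $v_i\ge d_i$ is never rejected. ∎

If $v_i\ge d_i$ for all $i$, the algorithm therefore serves $N$ with $c(N)$ transmissions, which is the minimum. Lemma 10 gives $p_i\le c(\{i\})=d_i$. This completes the proof of Theorem 3.

### D. Proof of Theorem 4

*Part (a).* Since $C\le C_w\le\beta C$, the shares of Theorem 1 recover the stated fraction. For the converse, we use the averaging method of [13].

Take $L$ groups of $M\ge\max\{\beta,2\}$ packets each. For every packet, there is a *receiver* of cost $\beta$ that lacks only this packet. We identify each receiver with the packet that it lacks. A *transversal* contains one packet from each group. For every transversal, there is a *helper* of cost $1$ that holds exactly these packets. A transversal of receivers costs at most $1$, since its helper can broadcast the sum of its packets.

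Suppose that $r$ serves all receivers in one group. By (1), the holders of each of these $M$ packets send at total rate at least $1$. Each helper holds exactly one of them. Writing $y$ and $y'$ for the total rates of the helpers and the receivers, we get $y+My'\ge M$. Hence the cost is

$$y+\beta y'\ge\frac{\beta}{M}(y+My')\ge\beta .$$

Now take any nonnegative cross-monotonic shares whose sum never exceeds $C_w$. Choose a transversal $V$ and a group $G$ independently and uniformly, and consider the set of receivers $V\cup G$. The receivers in $V\setminus G$ pay at most $1$ in total. A uniformly chosen $j\in G$ pays at most its share in $(V\setminus G)\cup\{j\}$. This set is a uniform transversal and $j$ is a uniform member of it, so the expectation of that share is at most $1/L$.

Thus some set $V\cup G$ pays at most $1+M/L$, although it costs at least $\beta$. Letting $L\to\infty$ proves the claim.

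*Part (b).* In the three-user example of Section III-A, each pair is served by one transmission from the third user. Serving all three takes two transmissions. By cross-monotonicity, each pair pays at most $1$ when all three are served. The three shares then sum to at most $3/2<2$.

*Part (c).* Take $q\ge2$ packets and $n=qm$ users. For each $s\le q$, there are $m$ users of *type* $s$, who lack only packet $s$.

A nonempty set that omits some type costs $1$, since a user of that type can broadcast the sum of its packets. A set containing all types costs $q/(q-1)$. The lower bound follows by summing (1) with $A$ ranging over the types. It is attained when one user of each type sends at rate $1/(q-1)$.

Fix exact cross-monotonic shares. In a set containing all types, the users not of type $s$ pay at most $1$, so those of type $s$ pay at least $1/(q-1)$. The same bound holds in any set containing type $s$, because adding users of the absent types can only lower the shares.

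Starting from $N$, delete users one at a time, exhausting type $q$ first and type $1$ last. Always delete a user of the current type with the largest share. When $j$ users of that type remain, this share is at least $1/((q-1)j)$. For type $1$, it is at least $1/j$, since no other type remains. Fix $\delta\in(0,1)$, and give each user a value equal to $1-\delta$ times its bound. The values sum to $2(1-\delta)H_m$.

No nonempty set is affordable, because its first deleted member cannot pay its share. So Algorithm 1 serves nobody, and its social cost is $2(1-\delta)H_m$. On the other hand, $0<\mathrm{OPT}\le q/(q-1)$ and $H_n\le H_m+\ln q$. Choosing $\delta$ small, $q$ large, and then $m$ large completes the proof. ∎
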